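\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mass}{\mathfrak{m}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pbi}{P_{\mathrm{bi}}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\chk}{\mathrm{chk}}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Exact Nonparametric Penalized Regression\\ Can Be Provably Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized regression is often solved on a mesh because the exact problem is believed to be intractable. We prove this belief for total variation of order $k\ge\max(p,7)$ in dimension $p\ge 3$, and for a bivariate penalty made of two mixed derivatives. For each of these penalties there is one fixed lattice design on which, as the responses vary, it is undecidable whether the fitted values are all zero, and it is $\EXP$-hard to compute them to $b$ bits. Thus no algorithm runs in time polynomial in $b$, and no finite linear, quadratic or semidefinite program gives the exact fit. These conclusions use no unproved complexity assumption. When also $k>p$, the mesh-based solution of Ortiz and Simon computes the total variation fit in time $2^{O(b)}$, so that problem is $\EXP$-complete. The lower bounds concern worst-case responses and high precision.
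\end{abstract}

\section{Introduction}

Suppose that responses $y_i=f^*(\bx_i)+\epsilon_i$ are recorded at distinct points $\bx_1,\ldots,\bx_n\in[0,1]^p$. Penalized regression (PR) estimates $f^*$ by minimizing
\begin{equation}\label{eq:pen}
L(f)=\frac1n\sum_{i=1}^n\left(y_i-f(\bx_i)\right)^2+\lambda P(f),
\qquad
P(f)=\sum_{r\in R}\int_{[0,1]^p}\left|\D^r f\right|,
\end{equation}
where $R$ is a finite collection of multi-indices and $\D^r$ is a partial derivative. \citet{ortiz2021} replace~\eqref{eq:pen} by a finite-difference problem on a mesh, whose minimizer they call the mesh-based solution (MBS). Their reason is that the exact problem can be intractable. They do not prove this, and we know of no proof elsewhere.

There are grounds for doubt. Problem~\eqref{eq:pen} is convex, and its loss sees only $n$ numbers. Many PR problems that look infinite dimensional reduce exactly to finite programs. Examples are smoothing and thin plate splines \citep{wahba1990}, locally adaptive regression splines of low order \citep{mammen1997}, and Hardy--Krause variation denoising and its second-order analog \citep{fang2021,ki2024}. One could hope that every penalty in~\eqref{eq:pen} has such a reduction, and that the mesh is needed only until it is found.

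We show that this hope is false. We consider the penalties
\begin{align}
\TV_k(f)&=\sum_{|r|=k}\left\|\D^rf\right\|_1, && p\ge3,\quad k\ge\max(p,7),\label{eq:tv}\\
\Pbi(f)&=\big\|\D^{(3,3)}f\big\|_1+\big\|\D^{(2,1)}f\big\|_1, && p=2.\label{eq:bi}
\end{align}
The first is total variation of order $k$. For each penalty we fix $\lambda=1$ and one equally spaced lattice design. The sample size is then a constant, and the only input is the response vector. We prove the following.
\begin{enumerate}[1)]
\item No algorithm decides, for rational responses, whether all fitted values are zero.
\item Computing the fitted values to $b$ bits is $\EXP$-hard. It therefore cannot be done in time polynomial in $b$, whether or not $\mathsf{P}=\mathsf{NP}$.
\item The fitted values are not a semialgebraic function of the responses. Hence no linear, quadratic or semidefinite program of any finite size reproduces them.
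\item For~\eqref{eq:tv} with $k>p$, MBS gives $b$ bits in time $2^{O(b)}$, and the problem is $\EXP$-complete.
\end{enumerate}
When $k<p$, $\TV_k$ regression simply interpolates the data. So in dimensions $p\ge7$ our lower bounds cover every order at which the penalty has any effect. The lattice is large, the responses are specially constructed, and the precision is far finer than statistical error. The results concern exact solution, and do not affect the use of a mesh for estimation.

In Section~\ref{sec:exact} we write computations as systems of functional inequalities, and such systems as bivariate regression problems. Section~\ref{sec:other} discusses earlier work. Section~\ref{sec:multi} passes to total variation, and Section~\ref{sec:mesh} bounds the error of MBS. The main theorem is in Section~\ref{sec:theory}. Longer proofs are in the supplement.

\section{Exact PR Optimization}\label{sec:exact}

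\subsection{Defining the Exact Fit:}

Write $\|\theta\|_n^2=n^{-1}\sum_i\theta_i^2$. Let $P_X(\theta)$ be the infimum of $P(f)$ over smooth $f$ with $f(\bx_i)=\theta_i$ for all $i$. This is a seminorm on $\R^n$. The exact fit is
\[
\hat\theta(y)=\operatorname{argmin}_{\theta\in\R^n}\ \|y-\theta\|_n^2+\lambda P_X(\theta).
\]
It is unique, and it is the limit of the fitted values along every minimizing sequence for~\eqref{eq:pen}. Rescaling $y$ and $\lambda$ together rescales $\hat\theta$, so we take $\lambda=1$. We identify $y$ with the functional
\[
\nu(f)=\frac2n\sum_{i=1}^ny_if(\bx_i).
\]

\begin{lemma}\label{lem:zero}
\emph{(Zero-Fit Criterion)}
If $\nu(f)\le P(f)$ for all smooth $f$, then $\hat\theta=0$. If some smooth $f$ has $\|f\|_\infty\le1$ and $\nu(f)-P(f)\ge\gamma>0$, then $\|\hat\theta\|_n\ge\gamma/2$.
\end{lemma}
\begin{proof}
We have $L(f)-L(0)=\|f\|_n^2-\nu(f)+P(f)$, which gives the first claim. Optimality of $\hat\theta$ among its positive multiples gives $L(0)-\inf L=\|\hat\theta\|_n^2$. In the second case $L(0)-L(\gamma f/2)\ge\gamma^2/4$.
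\end{proof}

Deciding whether $\hat\theta=0$ is thus the same as comparing $\lambda$ with the value $\lambda_{\max}$ at which the solution path leaves zero.

\subsection{Choosing a System of Inequalities:}

Our intermediate problem has one unknown univariate function $v_q$ for each of finitely many states $q$. It has finitely many constraints, indexed by $e$:
\begin{equation}\label{eq:system}
\sum_i w_{ei}\,v_{q_{ei}}(T_{ei}t)\le c_e .
\end{equation}
The maps $T_{ei}$ are affine and may be constant. Each constraint is either a \emph{bound}, which has one term of weight $\pm1$, or a \emph{rule}
\begin{equation}\label{eq:rule}
v_q(t)\le g\left\{v_{q'}(T't)+v_{q''}(T''t)\right\},
\end{equation}
with rational $g>0$, $g\neq2$. A \emph{scheme} fixes the states $q_{ei}$, the weights $w_{ei}$ and an integer $C_0\ge1$. An \emph{instance} supplies the $c_e$ and the coefficients of the $T_{ei}$, all in $[-C_0,C_0]$, together with a number $M\ge2$.

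A \emph{slack solution} is a family of functions $v_q\ge0$ on $[-4C_0,4C_0]$, with Lipschitz derivatives and $v_q,|v_q'|,|v_q''|\le M$, such that
\begin{equation}\label{eq:slack}
\sum_i\left(w_{ei}+|w_{ei}|/M\right)v_{q_{ei}}(T_{ei}t)\le c_e
\quad\text{for all $e$ and all }t\in[-1,2].
\end{equation}
A \emph{refutation} is a nonnegative combination of the constraints that reads $0\le-1$. Formally, it is a family of finitely supported measures $\mu_e\ge0$ on $[0,1]$ with
\[
\sum_{e,i}w_{ei}\int v_{q_{ei}}(T_{ei}t)\,d\mu_e(t)=0\ \text{ for all functions }(v_q),
\qquad
\sum_ec_e\,\mu_e[0,1]\le-1 .
\]
Its mass is $\mass=\sum_e\mu_e[0,1]$.

\begin{lemma}\label{lem:counter}
\emph{(Counter Machines)}
For every deterministic two-counter machine there are a scheme and a family of instances, with fixed $M$ and with coefficients that are rational polynomials in $t_0\in(0,1]$, such that the following holds. If the machine halts from counter values $(a,0)$, the instance $t_0=2^{-a}$ has a refutation. Otherwise that instance has a slack solution.
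\end{lemma}

A \emph{game machine} is a Turing machine in which some moves are chosen by a fair coin, and others by a prover who sees the whole configuration. It decides a language if the largest acceptance probability is at least $2/3$ on members and at most $1/3$ on non-members.

\begin{lemma}\label{lem:game}
\emph{(Game Machines)}
Suppose a game machine decides a language and, on inputs of length $N$, always halts within space $S$ and time $2^{O(S)}$, where $S=S(N)\ge N$ is a polynomial. Then there are a scheme and a polynomial-time map from inputs to rational instances of $O(S)$ bits such that members have refutations of mass $2^{O(S)}$ and non-members have slack solutions.
\end{lemma}
\begin{proof}[Proofs]
See supplement.
\end{proof}

\subsection{Writing the Bivariate Problem:}

Call $P$ \emph{universal} if every scheme admits a constant $C$ and a finite set of rational points with the following property. To each instance is assigned a linear combination $\nu$ of evaluations at these points. Its coefficients are fixed rational polynomials in $1/M$ and the coefficients of the instance, and:
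\begin{enumerate}
\item[(U1)] If the instance has a slack solution, then $\nu(f)\le P(f)$ for all smooth $f$.
\item[(U2)] If it has a refutation of mass $\mass$, then some smooth $f$ with $\|f\|_\infty\le1$ has $\nu(f)-P(f)\ge(M+\mass)^{-C}$.
\end{enumerate}

\begin{theorem}\label{thm:bi}
\emph{(Bivariate Universality)}
The penalty $\Pbi$ is universal.
\end{theorem}
\begin{proof}
See supplement.
\end{proof}

The idea is as follows. For a quadratic tensor spline $\psi$, the integral $\int\psi\,\D^{(3,3)}f$ is a finite combination of values of $f$. We choose $\psi$ close to $\pm1$ along a few line segments, so that $\D^{(3,3)}f$ can place mass on them at almost no net cost. The second derivative in $\Pbi$ forces this mass to balance along horizontal and vertical lines. Each horizontal line then represents one value $v_q(t)$, and each vertical line represents one use of a constraint. A profitable $f$ is a refutation, while a slack solution supplies a dual certificate.

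\section{Comparisons to Other Work}\label{sec:other}

\emph{Cases with a finite description.} Let $R=\{r\}$ with all $r_j\ge1$. By Taylor's formula, $\nu\le P$ exactly when $\nu$ annihilates the null space of $\D^r$ and the piecewise polynomial
\[
t\mapsto\nu\Big(\prod_j(x_j-t_j)_+^{r_j-1}/(r_j-1)!\Big)
\]
is essentially bounded by one. This is a semialgebraic condition on $y$. It covers univariate total variation of every order, the penalty behind trend filtering \citep{tibshirani2014}. If instead some $r_j=0$, thin bumps cost arbitrarily little and $\hat\theta=y$. So two derivatives, as in~\eqref{eq:bi}, are the fewest for which the set of responses with zero fit can fail to be semialgebraic. Small bumps also give $\hat\theta=y$ for $\TV_k$ with $k<p$; see \citet{hu2022} for $k=1$. The lattice form of $\TV_k$ is suggested by \citet{sadhanala2021}.

\emph{Representer theorems and interpolation.} General representer theorems write a solution as a finite combination of extreme points of the penalty ball \citep{boyer2019}. They do not say how to find those points. \citet{fefferman2016} compute Sobolev interpolants efficiently with norm within a constant factor of optimal, for integrability exponents above the dimension. \citet{herbert2017} reduce optimal $C^{1,1}$ interpolation to a finite convex program. We show that no such program exists for~\eqref{eq:tv} or~\eqref{eq:bi}.

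\emph{Other lower bounds.} Hardness results for integration and differential equations \citep{ko1991,kawamura2010} place the computation inside a specially built input function; see also \citet{suarez2025} for variational formulations. \citet{bastounis2021} show that minimizers of finite programs such as the lasso can be uncomputable from inexact inputs. In our setting the input is a fixed number of exact rationals, and the output is a $1$-Lipschitz function of it. The difficulty comes from the penalty.

\emph{Ideas we borrow.} Encoding machines by piecewise affine maps is due to \citet{moore1990} and \citet{koiran1994}, and encoding counters by prime powers goes back to \citet{minsky1967}. Our rules resemble the linear program of a Markov decision process \citep{manne1960}. Measures that balance along coordinate lines are classical in approximation by sums of univariate functions \citep{diliberto1951}. The step from game machines to $\EXP$ is a theorem of \citet{fortnow1993}.

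\section{Multivariate Total Variation}\label{sec:multi}

All derivatives in $\TV_k$ have the same order, whereas those in $\Pbi$ do not. A third covariate absorbs the difference. On a product $f(x_1,x_2)\zeta(x_3)$, the two derivatives
\begin{equation}\label{eq:stars}
r^*=(3,3,k-6),\qquad r^\circ=(2,1,k-3)
\end{equation}
reproduce the two terms of $\Pbi$. The other derivatives of order $k$ must be neutralized. We do this with additional responses, which exactly repay the penalty of a fixed background function $F$. Adding a large multiple of $F$ fixes the sign of each unwanted derivative. Its penalty is then linear and is repaid in full.

\begin{theorem}\label{thm:tv}
\emph{(Universality of Total Variation)}
If $p\ge3$ and $k\ge\max(p,7)$, then $\TV_k$ is universal.
\end{theorem}
\begin{proof}
See supplement.
\end{proof}

\section{Solving on a Mesh}\label{sec:mesh}

Take the mesh $D=\{0,1/m,\ldots,1\}^p$ with $m\ge2k$. For mesh values $f_D$ let
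\[
P_D(f_D)=m^{k-p}\sum_{|r|=k}\left\|\Delta^rf_D\right\|_1,
\]
where $\Delta^r$ is the unnormalized forward difference and the norm sums over all positions where it is defined. Let $\Omega_{\bx}(f_D)$ be tensor-product Lagrange interpolation on a block of $k^p$ adjacent mesh points whose hull contains $\bx$. MBS minimizes
\[
L_D(f_D)=\frac1n\sum_{i=1}^n\left(y_i-\Omega_{\bx_i}(f_D)\right)^2+P_D(f_D).
\]
Write $\tilde\theta$ for its fitted values.

\begin{lemma}\label{lem:mesh}
\emph{(Mesh Error)}
Let $P=\TV_k$ with $k>p$. There is $C=C(k,p)$ such that, for every design and every $y$,
\[
\big\|\tilde\theta-\hat\theta\big\|_n^2\le C\left(\|y\|_n^3/m+\|y\|_n^4/m^2\right).
\]
\end{lemma}
\begin{proof}
See supplement.
\end{proof}

\section{Intractability Theory}\label{sec:theory}

For a fixed design, the \emph{$b$-bit problem} takes $b$ in unary and a rational $y$ of at most $b$ bits. It asks for $\hat\theta(y)$ within $2^{-b}$. Its decision form asks to distinguish $\hat\theta(y)=0$ from $\|\hat\theta(y)\|_n\ge2^{-b}$. Recall that $\EXP$ is the class of languages decidable in time $2^{N^{O(1)}}$.

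\begin{theorem}\label{thm:main}
\emph{(Intractability of Exact PR)}
Let $P$ be one of the penalties~\eqref{eq:tv} or~\eqref{eq:bi}. There is an integer $m_0$ such that the following hold for every fixed rational design containing the lattice $\{0,1/m_0,\ldots,1\}^p$.
\begin{enumerate}[(a)]
\item The set $\{y\in\mathbb{Q}^n:\hat\theta(y)=0\}$ is undecidable.
\item The decision form of the $b$-bit problem is $\EXP$-hard. There is $c>0$ such that every deterministic algorithm for the $b$-bit problem has worst-case time above $2^{b^c}$ for infinitely many $b$.
\item If the $b$-bit problem can be solved in time $2^{o(b)}$, then every language decidable in linear space is decidable in time $2^{o(N)}$.
\item For~\eqref{eq:tv} with $k>p$, MBS solves the $b$-bit problem in time $2^{O(b)}$. The decision form is then $\EXP$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
We use three machines. The first is a two-counter machine whose halting from $(a,0)$ is undecidable \citep[Chapter~14]{minsky1967}. The second is a game machine for an $\EXP$-complete language. It exists because every language in $\EXP$ has a public-coin interactive proof whose verifier uses polynomial space and exponential time \citep{fortnow1993}; enlarging $S$ makes the time $2^{O(S)}$. The third is a clocked universal machine with a unary space bound. It runs in linear space, and every linear-space language reduces to its language with linear growth in input length.

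Lemmas~\ref{lem:counter} and~\ref{lem:game} give three schemes. By Theorem~\ref{thm:bi} or~\ref{thm:tv}, each has a finite set of rational points. Let $m_0$ be a common denominator. Each $\nu$ then comes from a rational response vector, with zeros at unused points.

By Lemma~\ref{lem:zero}, the first machine halts exactly when $\hat\theta\ne0$. This is (a). For the other two machines, $y$ has $O(S)$ bits, non-members give $\hat\theta=0$, and members give $\|\hat\theta\|_n\ge2^{-O(S)}$. This proves $\EXP$-hardness and (c). By the time hierarchy theorem, some language in $\EXP$ is not decidable in time $2^N$. It reduces to our problem with $b\le N^{C}$ for large $N$, so (b) holds for any $c<1/C$.

For (d), Lemma~\ref{lem:mesh} shows that $m=2^{O(b)}$ suffices. MBS is then a rational convex quadratic program of size $2^{O(b)}$. Such programs are solvable in time polynomial in their size \citep{kozlov1979}.
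\end{proof}

\begin{corollary}\label{cor:finite}
\emph{(No Finite Reformulation)}
In the setting of Theorem~\ref{thm:main}, neither $\hat\theta$ nor $P_X$ is semialgebraic. In particular, $P_X$ is not the value function of any finite linear, quadratic or semidefinite program, even with arbitrary real coefficients, and no fixed mesh gives $\tilde\theta=\hat\theta$ for all $y$.
\end{corollary}
\begin{proof}
If either were semialgebraic, so would be $\{y:\hat\theta(y)=0\}$, by the Tarski--Seidenberg theorem. The responses for the first machine lie on a polynomial curve $y(t_0)$. So $\{t_0\in(0,1]:\hat\theta(y(t_0))=0\}$ would be a finite union of intervals and points. The halting set would then be finite or cofinite, and hence decidable.
\end{proof}

\section{Conclusion}

For the penalties~\eqref{eq:tv} and~\eqref{eq:bi}, the intractability that motivates mesh-based regression is real, and it is already present at one fixed sample size. For~\eqref{eq:tv} with $k>p$, a mesh reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, and no method reaches it in time polynomial in $\log(1/\varepsilon)$. Unless linear space can be simulated in subexponential time, the mesh is optimal up to the exponent.

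We have not settled $\TV_k$ in the plane, or orders $p\le k\le6$ in higher dimensions. The threshold $7$ comes from our construction: a quadratic spline in two covariates needs three derivatives in each, and the third covariate needs one more. The complexity for typical noisy responses is also open.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section{Notation and Theory}

Throughout, $K=[1/3,2/3]$. ``Fixed'' objects and constants $C$ may depend on the scheme, $k$ and $p$, but not on the instance.

\subsection{Splines and Point Functionals}

A \emph{point functional} is a finite linear combination of evaluations at rational points. A \emph{spline of order $i\ge1$} is a combination of B-splines of degree $i-1$, each with distinct rational knots in $(0,1)$. A B-spline is a multiple of the Peano kernel of a divided difference \citep{deboor2001}. So for a spline $s$ of order $i$, the map $g\mapsto\int s\,g^{(i)}$ is a point functional supported on the knots. Its coefficients are rational linear functions of the B-spline coefficients. The same holds for tensor products.

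Let $J\subset(0,1)$ be a compact interval. Expand a polynomial of degree less than $i$ in B-splines on a fine uniform grid, and keep the terms whose supports meet $J$. This linear operation gives a spline that equals the polynomial on $J$ and is supported in any prescribed neighborhood of $J$. For the constant one, it gives a \emph{plateau spline} with values in $[0,1]$.

Call $g$ \emph{sign-separated} if $\{g>0\}$ and $\{g<0\}$ have disjoint closures contained in $(0,1)$. Adding and subtracting plateau splines then gives a \emph{sign spline} $s$ of any order, with $|s|\le1$ and $sg=|g|$, supported in any prescribed neighborhood of the support of $g$.

A univariate functional has a \emph{kernel of order $i'$} if it equals $g\mapsto\int_0^1\varkappa\,g^{(i')}$ for a bounded $\varkappa$. Let $I_i(g)=\int_0^1g^{(i)}$.

\begin{lemma}\label{lem:quad}
\emph{(Quadrature)}
Let $0\le i<k$ and $\varepsilon>0$. We can write $I_i=Q_i+E_i$, where $Q_i$ is a rational point functional and $E_i$ has a kernel bounded by $\varepsilon$ of each order $i+1,\ldots,k$. If $i\ge1$, these kernels vanish on $[\varepsilon,1-\varepsilon]$, and $Q_i$ has a kernel of each order $1,\ldots,i$.
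\end{lemma}
\begin{proof}
For $i=0$, use a composite rule on cells of width $h$ that is exact for degree less than $k$. Its error kernel of order $i'$ is $O(h^{i'})$.

For $i\ge1$ we have $I_i(g)=g^{(i-1)}(1)-g^{(i-1)}(0)$. At each endpoint, replace $g$ by its interpolating polynomial on $k$ nodes of spacing $h$. This defines $Q_i$, which agrees with $I_i$ on polynomials of degree less than $k$. By the Peano kernel theorem and scaling, the error kernel of order $i'$ is $O(h^{i'-i})$, and is supported within $kh$ of the endpoints. Also $Q_i$ annihilates polynomials of degree less than $i$, which gives its kernels. Take $h$ small.
\end{proof}

\subsection{Proofs of Theoretical Results}

Put $\rho=(M-1)/(M+1)\ge1/3$. For a rule, condition~\eqref{eq:slack} says that~\eqref{eq:rule} holds with $\rho g$ in place of $g$.

\subsubsection{Counter Machines (Lemma~\ref{lem:counter})}

Encode the counters $(a,b)$ by $2^{-a}3^{-b}$. Let $\Gamma$ be the set of all codes, and let $\Gamma_2=\{2^{-a}:a\ge0\}$ and $\Gamma_3=\{3^{-b}:b\ge0\}$. A transition $q\to q'$ multiplies the code $s$ by some $u\in\{1/3,1/2,1,2,3\}$. It is enabled exactly when $us\in\Gamma'$, where $\Gamma'=\Gamma$ for an increment or decrement, and $\Gamma'$ is $\Gamma_2$ or $\Gamma_3$ for a zero test.

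The states of the scheme are the machine states and the three sets. Let $g=2000$, $C_0=3$ and $\omega(s)=s^2/108$. For each transition we impose
\[
v_q(t)\le g\{v_{q'}(ut)+v_{\Gamma'}(ut)\}.
\]
For $(\Gamma',u)=(\Gamma,2),(\Gamma,3),(\Gamma_2,2),(\Gamma_3,3)$ we impose
\[
v_{\Gamma'}(t)\le g\{v_{\Gamma'}(ut)+v_{\Gamma'}(ut)\}.
\]
The bounds are $v_{\Gamma'}(1)\le0$ for each of the three sets, $v_{\rm halt}(t)\le0$, and $v_{\rm start}(t_0)\ge\omega(t_0)^2/8$.

Suppose the machine halts. Finitely many uses of the second kind of rule give $v_{\Gamma'}(s)\le0$ for any $s\in\Gamma'$. Working backward along the run gives $v_{\rm start}(t_0)\le0$. All arguments lie in $[0,1]$. Adding the last bound and rescaling gives a refutation.

Suppose it does not halt. We first note a separation property: if $s\in\Gamma$ and $u$ is as above, every point of $\Gamma\cup\{0\}$ other than $us$ is at distance at least $s^2/18$ from $us$. To see this, write $s=1/j$. A point $1/j'\neq us$ with $j'\le6j$ is at distance at least $1/(3jj')$. Any smaller point is at distance at least $1/(6j)$.

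In particular, the intervals $(s-\omega(s),s+\omega(s))$, $s\in\Gamma$, are disjoint. Let $U_q$ be their union over the codes visited in state $q$. Let $d_q$ be the distance to the complement of $U_q$, and $d_{\Gamma'}$ the distance to $\Gamma'\cup\{0\}$. We claim that every transition satisfies
\begin{equation}\label{eq:dist}
d_q(t)\le9\{d_{q'}(ut)+d_{\Gamma'}(ut)\}.
\end{equation}
We may assume $|t-s|<\omega(s)$ for a code $s$ visited in $q$. Then $d_q(t)\le\omega(s)$ and $|ut-us|<s^2/36$. If the transition is not enabled at $s$, separation gives $d_{\Gamma'}(ut)\ge s^2/36$. If it is enabled, then $us$ is visited in $q'$, and
\[
d_{\Gamma'}(ut)=|ut-us|,\qquad d_{q'}(ut)\ge\omega(us)-|ut-us|.
\]
The sum is at least $\omega(us)\ge\omega(s)/9$. This proves~\eqref{eq:dist}. For the second kind of rule, $\Gamma'/u\subset\Gamma'$ gives $d_{\Gamma'}(t)\le d_{\Gamma'}(ut)$.

We now smooth each distance function $d$. On a bounded component $(\alpha,\beta)$ of $\{d>0\}$ put
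\[
v(t)=\left\{(t-\alpha)(\beta-t)/(\beta-\alpha)\right\}^2,
\]
and elsewhere put $v=d^2$. Then $d^2/4\le v\le d^2$, and $v'$ is $2$-Lipschitz. By~\eqref{eq:dist}, all rules hold with $648<\rho g$ in place of $g$. Finally, $v_{\rm halt}=0$, $v_{\Gamma'}(1)=0$ and $v_{\rm start}(t_0)\ge\omega(t_0)^2/4$. So this is a slack solution for an absolute constant $M$. \qed

\subsubsection{Game Machines (Lemma~\ref{lem:game})}

Store the tapes and head marks in a circular queue. At the cost of a constant factor in $S$ and a factor polynomial in $S$ in time, we may assume the following. The memory is a word $d_1\cdots d_S$ over $\{1,\ldots,B-2\}$, with $B$ fixed and $S\ge2$. For each non-halting state $q$ and first digit $d$, the prover has at least one move. A move deletes $d$, and a fair coin then chooses between two pairs $(q',d')$ and $(q'',d'')$, possibly equal. The pair gives the new state and the digit to append. The halting states, acc and rej, are entered only with the word $1\cdots1$.

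Let $h=B^{-S}$, and encode a word by $\sum_id_iB^{-i}\in(0,1)\cap h\mathbb{Z}$. The outcomes of a move act by
\[
T't=Bt-d+d'h,\qquad T''t=Bt-d+d''h.
\]
Let $(q_0,s_0)$ be the initial position and $s_*$ the code of $1\cdots1$. Take $C_0=B$. Add a state $\bar q$ for each non-halting $q$, and one state $\chk$. The rules are
\begin{align}
v_q(t)&\le v_{\bar q}(t)+v_{\chk}(t),\label{eq:g1}\\
v_{\bar q}(t)&\le\tfrac12\{v_{q'}(T't)+v_{q''}(T''t)\}\quad\text{for each move of }q,\label{eq:g2}\\
v_{\chk}(t)&\le\tfrac12\{v_{\chk}(t-h)+v_{\chk}(t-h)\}.\label{eq:g3}
\end{align}
The bounds are $v_{\chk}(0)\le0$, $v_{\rm acc}(s_*)\le0$, $v_{\rm rej}(s_*)\le1$ and $v_{q_0}(s_0)\ge1/2$.

For a member, fix an optimal strategy. Weight~\eqref{eq:g1}, the chosen rule~\eqref{eq:g2} and the halting bounds by the probability of visiting each position. Remove each $v_{\chk}$ term by at most $1/h$ uses of~\eqref{eq:g3} and the bound at zero. The sum reads $v_{q_0}(s_0)\le1/3$ or better. Adding the last bound and multiplying by six gives a refutation of mass $2^{O(S)}$.

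For a non-member, extend the game to positions $(q,s)$ with $s\in h\mathbb{Z}$. Allow every move of $q$, whatever its digit $d$. Stop when $q$ is halting or $s\notin[-1,2]$. The loss is zero at $({\rm acc},s_*)$ and one at every other stopping position.

A move with the wrong digit sends a code outside $[0,1]$. From $s>1$, one more move exceeds $2$. From $s<0$, the position stays negative and falls below $-1$ within two moves. So a wrong move always loses, and all plays have length $2^{O(S)}$.

For a position reachable from $(q_0,s_0)$, let $\val$ be the least expected loss and $\tau$ the largest number of remaining moves. Then $\val(q_0,s_0)\ge2/3$. Put $V=\rho^{2\tau+1}\val$ on reachable positions and $V=0$ on the others. Fix a smooth $\beta$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define
\begin{gather*}
v_q(t)=\sum_sV(q,s)\,\beta\Big(\frac{4(t-s)}h\Big),\qquad
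v_{\bar q}(t)=\frac1\rho\sum_sV(q,s)\,\beta\Big(\frac{8B(t-s)}h\Big),\\
v_{\chk}(t)=C_1e^{-t}\sin^2(\pi t/h).
\end{gather*}

We check~\eqref{eq:slack} at $t\in[-1,2]$. In~\eqref{eq:g1} and~\eqref{eq:g2} the left side vanishes unless $|t-s|\le h/4$ for a reachable $(q,s)$. In that case $s\in[-1,2]$, so the game continues from $(q,s)$.

In~\eqref{eq:g1}, if $|t-s|\le h/(16B)$, then $\rho v_{\bar q}(t)=V(q,s)\ge v_q(t)$. Otherwise $\rho v_{\chk}(t)\ge1\ge v_q(t)$ for a large fixed $C_1$. In~\eqref{eq:g2}, a nonzero left side forces $|T't-T's|\le h/8$, and likewise for $T''$. Hence
\[
\frac\rho2\{v_{q'}(T't)+v_{q''}(T''t)\}
=\frac\rho2\{V(q',T's)+V(q'',T''s)\}
\ge\rho^{2\tau(q,s)}\val(q,s)\ge v_{\bar q}(t).
\]
In~\eqref{eq:g3}, we have $v_{\chk}(t)=e^{-h}v_{\chk}(t-h)$.

Take $M=2^{CS}$ with $C$ a large integer. Then $e^{-h}\le\rho$, the bounds on the functions and their derivatives hold, and $(1-1/M)V(q_0,s_0)\ge1/2$. The other three bounds hold since $v_{\chk}(0)=v_{\rm acc}(s_*)=0$ and $v_{\rm rej}(s_*)\le\rho$. \qed

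\subsubsection{Bivariate Universality (Theorem~\ref{thm:bi})}\label{sec:biproof}

\paragraph{Step 1: three-point form.}
For each rule~\eqref{eq:rule}, introduce three new functions $v_-,v_0,v_+$, and replace the rule by
\begin{gather*}
v_-(t)\le4v_{q'}(T't),\qquad v_+(t)\le4v_{q''}(T''t),\\
2v_0(t)\le v_-(t)+v_+(t),\qquad v_q(t)\le\tfrac g2v_0(t).
\end{gather*}
The rule is a fixed positive combination of these four constraints. So refutations persist, with mass at most $C\mass$.

Given a slack solution, multiply each $v_q$ by a fixed smooth cutoff that equals one on $[-3C_0,3C_0]$ and is supported in $[-4C_0,4C_0]$. With $\rho_1=(3M-1)/(3M+1)$, set
\[
v_-=4\rho_1\,v_{q'}\circ T',\qquad v_+=4\rho_1\,v_{q''}\circ T'',\qquad v_0=\rho_1(v_-+v_+)/2,
\]
and cut these off in the same way. Since $\rho_1^3\ge\rho$, we obtain a slack solution with parameter $CM$.

Next place all the states on one axis by rational maps $\pi_q(t)=a_q+\epsilon t$. We require the intervals $\pi_q[-4C_0,4C_0]$ to be disjoint. They must lie within $\delta_0$ of $0$ for the original states, and within $\delta_0$ of $1$ for the new ones. For each rule we take $a_0=(a_-+a_+)/2$. The family $(v_q)$ becomes one function $v=\sum_qv_q\circ\pi_q^{-1}$, supported in $Y=[-\delta_0,1+\delta_0]$. Each constraint becomes $\sum_iw_{ei}v(\ell_{ei}(t))\le c_e$ with affine $\ell_{ei}$.

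We add terms so that every constraint has three, with nonzero weights and
\begin{equation}\label{eq:moments}
\sum_{i=1}^3w_{ei}=0,\qquad\sum_{i=1}^3w_{ei}\ell_{ei}(t)=0\quad\text{for all }t.
\end{equation}
The constraints $2v_0\le v_-+v_+$ already have this form. To a bound of weight $w$ at $\ell$, add weights $-w/2$ at $\ell\pm2$. To a two-term constraint, add weight $-(w_1+w_2)$ at $(w_1\ell_1+w_2\ell_2)/(w_1+w_2)$.

The added points are within $C\delta_0$ of $\pm2$, $-1/3$ or $g/(g-2)$. None of these numbers lies in $[0,1]$. So for small fixed $\delta_0$, all added points lie in a fixed set $Z$ made of two compact intervals, one on each side of $Y$ and both disjoint from it. Also, each $\ell_{ei}[-1,2]$ lies in a fixed compact interval interior to a fixed compact interval $J_{ei}$, with $J_{e1},J_{e2},J_{e3}$ disjoint.

Write points of the plane as $(x,z)$. After an affine change of $z$, the sets $Y$, $Z$ and $J_{ei}$ lie in the interior of $K$. Give each constraint its own interval $X_e$ on the $x$-axis, identified affinely with $[-1,2]$. These intervals are disjoint and interior to a compact interval $X$, itself interior to $K$. We regard $\ell_{ei}$ as a function of $x$, and $\mu_e$ as a measure on the middle third of $X_e$. After multiplying $M$ and $\mass$ by fixed constants, we have the following.
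\begin{itemize}
\item A slack solution gives $v\ge0$ on $\R$, supported in $Y$, with $v,|v'|,|v''|\le M$ and
\begin{equation}\label{eq:slack3}
\sum_i(w_{ei}+|w_{ei}|/M)\,v(\ell_{ei}(x))\le c_e\quad\text{for }x\in X_e .
\end{equation}
\item A refutation gives a signed atomic measure
$\mu=\sum_{e,i}w_{ei}\int\delta_{(x,\ell_{ei}(x))}\,d\mu_e(x)$.
By~\eqref{eq:moments}, it has zero mass and zero first moment on each vertical line. Its $z$-marginal is supported in $Z$, because all terms except the added ones cancel.
\end{itemize}

\paragraph{Step 2: the responses.}
All splines and cutoffs below are supported in the interior of $K$ or $K^2$. Fix smooth functions $G_1,G_2\ge0$, also supported there, as follows. The function $G_1$ equals one near $X$ and is monotone on either side. The function $G_2$ is positive on the convex hull of $Z$. Its second derivative is zero near $Y$, negative on $Z$, and sign-separated. For example, take a flat top with concave shoulders, straight sides and convex feet.

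Let $s_1$ and $s_2$ be sign splines of order three for $G_1'$ and $G_2''$, vanishing on $X$ and $Y$ respectively. Let $\chi(x,z)$ be a product of plateau splines of orders two and one, equal to one on the support of $G_1(x)G_2(z)$.

For each box $X_e\times J_{ei}$ we take two tensor splines of order $(3,3)$ with fixed knots. The first, $\Pi_{ei}$, is a fixed product of plateau splines supported in the box. It equals one at $(x,\ell_{ei}(x))$ for every instance and every $x$ in the middle third of $X_e$. The second, $\Xi_{ei}$, equals $(z-\ell_{ei}(x))^2$ on the box. The $\Xi_{ei}$ are supported in fixed disjoint neighborhoods of the boxes within $X\times K$.

Put $\sigma_{ei}=\operatorname{sign}w_{ei}$, $c_{e1}=c_e/|w_{e1}|$ and $c_{e2}=c_{e3}=0$. Fix a rational $\kappa>0$ such that $\kappa|\Xi_{ei}|\le1/2$ for all instances. Let $\eta=\eta_0/M^2$, where $\eta_0>0$ is a sufficiently small fixed rational; in particular $\eta|c_{ei}|\le1/2$. Define
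\begin{align*}
\psi&=s_1(x)s_2(z)+\sum_{e,i}\sigma_{ei}\left\{(1-\eta c_{ei})\Pi_{ei}-\kappa\,\Xi_{ei}\right\},\\
\nu(f)&=\int\psi\,\D^{(3,3)}f+\int\chi\,\D^{(2,1)}f .
\end{align*}
Then $\nu$ is a point functional on a fixed set, with the required polynomial dependence on the instance. The function $\psi$ is $C$-Lipschitz. On the box $X_e\times J_{ei}$,
\begin{equation}\label{eq:box}
-\tfrac12\le\sigma_{ei}\psi\le1-\eta c_{ei}-\kappa(z-\ell_{ei}(x))^2 .
\end{equation}

\paragraph{Step 3: proof of (U1).}
Fix $e$ and drop it from the notation where convenient. Let
\[
\bar v(x)=\frac{\sum_i|w_i|\,v(\ell_i(x))}{\sum_i|w_i|},\qquad
\xi_i(x)=v(\ell_i(x))+\sigma_i\bar v(x)/M .
\]
Condition~\eqref{eq:slack3} says that $\sum_iw_i\xi_i\le c_e$ on $X_e$. Let $u_e(x,z)$ be affine in $z$, with value $\xi_i(x)$ at $z=\ell_i(x)$ for $i=2,3$. By~\eqref{eq:moments}, $\sum_iw_iu_e(x,\ell_i)=0$. Hence $w_1\{\xi_1-u_e(x,\ell_1)\}\le c_e$. For fixed $x\in X_e$, the function $W(z)=v(z)-u_e(x,z)$ therefore satisfies
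\[
\sigma_iW(\ell_i)\le c_{ei}-\bar v/M,\qquad i=1,2,3 .
\]

Since $v\ge0$ and $|v''|\le M$, Taylor's formula gives the inequality $(v')^2\le2Mv$ of \citet{glaeser1963}. Also $v(\ell_i)\le C\bar v$ and $\bar v\le M$. Because $|\ell_2-\ell_3|$ is bounded below, $|\partial_zu_e|\le C\bar v$. So $W'(\ell_i)^2\le CM\bar v$, while $|W''|\le M$. For every $\delta\in\R$ it follows that
\[
\sigma_iW(\ell_i+\delta)\le c_{ei}-\frac{\bar v}M+\sqrt{CM\bar v}\,|\delta|+\frac{M\delta^2}2
\le c_{ei}+C'M^2\delta^2 .
\]
For small $\eta_0$ we conclude that
\begin{equation}\label{eq:soft}
\eta\,\sigma_{ei}\{v(z)-u_e(x,z)\}\le\eta c_{ei}+\kappa(z-\ell_{ei}(x))^2
\quad\text{for }x\in X_e,\ z\in\R .
\end{equation}

Fix smooth cutoffs $\beta^{(1)}(x)$ and $\beta^{(2)}(z)$ that both equal one near the support of $\chi$ and near all the boxes. Fix smooth cutoffs $\beta_e(x)$ equal to one on $X_e$, with disjoint supports in $X$ on which $|\ell_{e2}-\ell_{e3}|$ is bounded below. Set
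\[
\phi(x,z)=\eta\Big\{\beta^{(1)}(x)v(z)-\beta^{(2)}(z)\sum_e\beta_e(x)u_e(x,z)\Big\}.
\]
Then $|\phi|$ and the weak derivative $|\D^{(1,2)}\phi|$ are at most $C\eta M\le C\eta_0\le1/2$. The operator $\D^{(1,2)}$ annihilates functions of $z$ alone and functions affine in $z$. So $\D^{(1,2)}\phi=0$ on the support of $\chi$, and $|\chi+\D^{(1,2)}\phi|\le1$.

We claim that $|\psi+\phi|\le1$ as well. On the boxes this follows from~\eqref{eq:box}, \eqref{eq:soft} and $|\phi|\le1/2$. Where $s_1s_2\ne0$, we have $x\notin X$ and $z\notin Y$, so $\phi=0$ and $\psi=s_1s_2$. Everywhere else, $|\psi|\le1/2$. Three integrations by parts now give
\[
\nu(f)=\int(\psi+\phi)\,\D^{(3,3)}f+\int\big(\chi+\D^{(1,2)}\phi\big)\,\D^{(2,1)}f\le\Pbi(f).
\]

\paragraph{Step 4: proof of (U2).}
At the atoms of $\mu$ we have $\psi=\sigma_{ei}(1-\eta c_{ei})$. Therefore
\[
\int\psi\,d\mu=\|\mu\|-\eta\sum_ec_e\,\mu_e(X_e)\ge\|\mu\|+\eta ,
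\]
where $\|\mu\|\le C\mass$ is the total variation. Let $\mu_\delta$ be the convolution of $\mu$ with a smooth product probability density supported in $[-\delta,\delta]^2$. Take $\delta=\eta/\{C(1+\mass)\}$ with $C$ large. Since $\psi$ is Lipschitz,
\[
\int\psi\mu_\delta\ge\|\mu_\delta\|_1+\eta/2 .
\]

Put $H(x,z)=\int_0^x\int_0^z(z-z')\mu_\delta(x',z')\,dz'dx'$. By the two vanishing vertical moments, $H=0$ unless $z$ is within $\delta$ of the convex hull of $Z$. To the left of $X$, $H=0$. To the right of $X$, $\partial_z^2H$ is the smoothed $z$-marginal of $\mu$, and so vanishes unless $z$ is within $\delta$ of $Z$.

Let $h=G_1(x)\{AG_2(z)+H(x,z)\}$, with $A=C(1+\mass)/\delta$ and $C$ large. Then $h\ge0$, and $\chi=1$ on its support. Moreover,
\[
\D^{(1,2)}h=\mu_\delta+G_1'(x)\left\{AG_2''(z)+\partial_z^2H\right\}.
\]
The two summands have disjoint supports. The second has the sign of $G_1'G_2''$, which equals $\psi$ wherever it is nonzero.

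Take $f(x,z)=\int_0^x\int_0^z(x-x')h(x',z')\,dz'dx'$, so that $\D^{(2,1)}f=h$. Then
\begin{equation}\label{eq:profit}
\int\psi\,\D^{(3,3)}f\ge\big\|\D^{(3,3)}f\big\|_1+\eta/2,\qquad
\chi\,\D^{(2,1)}f=\big|\D^{(2,1)}f\big| .
\end{equation}
For any fixed $k$ we have $\|f\|_{C^k}\le(M+\mass)^C$. Dividing $f$ by this bound proves (U2). \qed

\subsubsection{Universality of Total Variation (Theorem~\ref{thm:tv})}

Assume $p=3$ until Step 4. All multi-indices $r$ and $r'$ have order $k$. Recall $r^*$ and $r^\circ$ from~\eqref{eq:stars}. Partition the multi-indices $r\ne r^*$ by letting $A_j$ contain those for which $j$ is the first coordinate with $r_j>r_j^*$. Then $r^\circ\in A_3$, and $r_j\ge2$ for $r\in A_j$.

Fix compact intervals $K\subset K_{-1}\subset K_0\subset\cdots\subset K_{k+1}\subset(0,1)$, each interior to the next. For $0\le i\le k$, let $\beta_i$ be smooth with values in $[0,1]$, equal to one on $K_{i-1}$ and supported in $K_i$. For $1\le i\le k$, let $\alpha_i$ be a plateau spline of order $i$, equal to one on $K_i$ and supported in $K_{i+1}$.

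For $r\in A_j\setminus\{r^\circ\}$ set $\alpha_r=\alpha_{r_j}(x_j)$ and $\beta_r=\beta_{r_j}(x_j)$. For $r^\circ$ we leave a hole:
\[
\alpha_{r^\circ}=(\alpha_{k-3}-\tilde\alpha)(x_3),\qquad
\beta_{r^\circ}=(\beta_{k-3}-\beta_0)(x_3).
\]
Here $\tilde\alpha$ is a plateau spline of order $k-3$, equal to one on $K$ and supported in $K_{-1}$. Put $\alpha_{r^*}=0$. In all cases $0\le\alpha_r\le1$, and for $r\neq r^*$ we have $\alpha_r=1$ on the support of $\beta_r$.

\paragraph{Step 1: the background function.}
We construct a smooth $F$ with the following properties:
\begin{equation}\label{eq:F}
\begin{gathered}
\D^rF\ge0\ \text{ and }\ \alpha_r\D^rF=\D^rF\quad\text{for all }r,\\
\D^rF\ge1\ \text{ on }\{x_j\in K\}\quad\text{for }r\in A_j\setminus\{r^\circ\}.
\end{gathered}
\end{equation}
For $r\in A_j$ let $F_r=U_r(x_j)\prod_{i\ne j}x_i^{r_i}/r_i!$, where $U_r^{(r_j)}=\beta_r$. Then $\D^rF_r=\beta_r$.

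Suppose $r'\ne r$ and $\D^{r'}F_r\not\equiv0$. Then $r_i'\le r_i$ for $i\ne j$, so $r_j'>r_j$ and $r'\in A_j$. The function $\D^{r'}F_r$ contains a derivative of $\beta_r$ of positive order as a factor. That factor vanishes outside $K_{r_j}$, and it also vanishes on $K_0$ when $r\neq r^\circ$. Hence $\D^{r'}F_r$ is supported where $\beta_{r'}=1$. We obtain~\eqref{eq:F} from a positive combination of the $F_r$, choosing the coefficients sufficiently large in order of increasing $r_j$ within each $A_j$.

\paragraph{Step 2: the background responses.}
Call a point $\bx$ \emph{idle for $r$} if $\bx\notin K^3$ and $\alpha_r(\bx)=0$. We construct a fixed rational point functional
\begin{equation}\label{eq:nu0}
\nu_0(f)=\sum_r\int(\alpha_r+\epsilon_r)\,\D^rf,
\end{equation}
where $|\epsilon_r|\le1$ and $\epsilon_r$ vanishes at all points that are not idle for $r$. It suffices to write each $\int\alpha_r\D^rf$ as a rational point functional plus terms $\int\epsilon\,\D^{r'}f$, where $\epsilon$ is arbitrarily small and lives on points idle for $r'$.

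Let $\Lambda_i(g)=\int\alpha_ig^{(i)}$, a point functional. By integration by parts, it has a kernel of each order $1,\ldots,i-1$ that vanishes on $K_i$. Fix $r\in A_j$, and label the other two coordinates $u,w$ so that $r_u<r_u^*$. Apart from the hole at $r^\circ$, the functional $\int\alpha_r\D^rf$ is $\Lambda_{r_j}\otimes I_{r_w}\otimes I_{r_u}$, acting in the coordinates $j,w,u$.

We replace it by the point functional $\Lambda_{r_j}\otimes Q_{r_w}\otimes Q_{r_u}$ from Lemma~\ref{lem:quad}. In every error term we use a kernel of $\Lambda_{r_j}$ of order $r_j'<r_j$, so the term lives on $\{x_j\notin K_{r_j}\}$. Such points are idle for $r'$ whenever $r'\in A_j\cup\{r^*\}$. There are two cases.

\emph{Case $r_w<r_w^*$.} In the coordinates $w,u$, the error is
\[
E_{r_w}\otimes I_{r_u}+I_{r_w}\otimes E_{r_u}-E_{r_w}\otimes E_{r_u}.
\]
Use order $i$ for $I_i$ and order $i+1$ for $E_i$, and lower the order in coordinate $j$ so that the total is $k$. Then $r_u'\le r_u^*$ and $r_w'\le r_w^*$. So $r_j'\ge r_j^*\ge1$ and $r'\in A_j\cup\{r^*\}$.

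\emph{Case $r_w\ge r_w^*$.} Write the error as
\[
E_{r_w}\otimes I_{r_u}+Q_{r_w}\otimes E_{r_u}.
\]
In the second term use $r'=r^*$. This is allowed since $1\le r_w^*\le r_w$ and $r_u^*>r_u$. In the first term use orders $r_j-1$, $r_w+1$ and $r_u$. Then $r'\in A_j$ or $r'\in A_w$. Because $r_w\ge1$, the kernel of $E_{r_w}$ can be made to vanish on $K_{k+1}$. So this term lives on idle points also when $r'\in A_w$.

For the hole, we must treat $I_2\otimes I_1\otimes\tilde\Lambda$ in the coordinates $1,2,3$, where $\tilde\Lambda(g)=\int\tilde\alpha g^{(k-3)}$. The error is $(E_2\otimes I_1+Q_2\otimes E_1)\otimes\tilde\Lambda$. Use $r'=(4,1,k-5)\in A_1$ in the first term and $r'=(2,4,k-6)\in A_2$ in the second. They live on $\{x_1\notin K_{k+1}\}$ and $\{x_2\notin K_{k+1}\}$ respectively, and so on idle points.

Every error term has a factor $E$. We choose the quadrature in the coordinate $w$ first and then that in the coordinate $u$; for the hole, coordinate $1$ and then coordinate $2$. All terms can then be made as small as we wish. This proves~\eqref{eq:nu0}.

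\paragraph{Step 3: inserting the bivariate problem.}
Let $\omega\ge0$ be smooth and supported in the interior of $K$, with $\int\omega=1$ and $\omega'''$ sign-separated. A slightly mollified quadratic B-spline will do. Let $\zeta^{(k-6)}=\omega$. Let $a$ be a plateau spline of order $k-6$ equal to one on the support of $\omega$. Let $a^\circ$ be a sign spline of order $k-3$ for $\omega'''$. Both are supported in the interior of $K$. With $\psi$ and $\chi$ from Section~\ref{sec:biproof}, define
\[
\nu_3(f)=\int\psi(x_1,x_2)a(x_3)\,\D^{r^*}f+\int\chi(x_1,x_2)a^\circ(x_3)\,\D^{r^\circ}f+\nu_0(f).
\]
This is a point functional of the required form. The first two weights are supported in $K^3$, where the weights of $r^*$ and $r^\circ$ in $\nu_0$ vanish. All weights in $\nu_0$ are bounded by one.

Suppose there is a slack solution, and take $\phi$ from the bivariate proof. Fix $\vartheta$ supported in $K$, with bounded third derivative, such that $\vartheta'''=a$ on the support of $a$. Such a $\vartheta$ is obtained by cutting off a third primitive of $a$. Six integrations by parts give
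\[
\int\phi\,\vartheta'''\,\D^{r^*}f=\int\big(\D^{(1,2)}\phi\big)\vartheta\,\D^{r^\circ}f .
\]
So the first two weights may be replaced by
\[
\psi a+\phi\vartheta'''\qquad\text{and}\qquad\chi a^\circ-\vartheta\,\D^{(1,2)}\phi .
\]
The first equals $(\psi+\phi)a$ on the support of $a$, and is $O(\eta_0)$ elsewhere. In the second, the last summand is $O(\eta_0)$ and vanishes where $\chi\neq0$. For small $\eta_0$ both are bounded by one. Thus $\nu_3\le\TV_k$, which is (U1).

Suppose there is a refutation, and take $f$ from~\eqref{eq:profit}. Put $f_1=f(x_1,x_2)\zeta(x_3)$. Since $h$ is supported in $K^2$, we have $\partial_1^2f=0$ for $x_1\notin K$ and $\partial_2f=0$ for $x_2\notin K$. Also $\zeta^{(k-6)}=0$ off $K$. So for $r\in A_j$, the derivative $\D^rf_1$ is supported in $\{x_j\in K\}$. For $r^*$ and $r^\circ$ it is supported in $K^3$.

Let $f_2=f_1+C\|f\|_{C^k}F$ with $C$ large. For $r\ne r^*,r^\circ$, property~\eqref{eq:F} shows that $\D^rf_2\ge0$, and that its weight in $\nu_3$ is one wherever it is nonzero. These terms cancel in $\nu_3(f_2)-\TV_k(f_2)$. The $r^\circ$ term cancels too. Outside $K^3$ this holds for the same reason. Inside $K^3$ we have $\D^{r^\circ}f_2=h\omega'''$, and its weight $\chi a^\circ$ equals its sign wherever it is nonzero. Finally, $\D^{r^*}f_2=\omega\,\D^{(3,3)}f$. Hence
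\[
\nu_3(f_2)-\TV_k(f_2)=\int\psi\,\D^{(3,3)}f-\big\|\D^{(3,3)}f\big\|_1\ge\eta/2 .
\]
Since $\|f_2\|_\infty\le(M+\mass)^C$, this proves (U2).

\paragraph{Step 4: higher dimensions.}
Let $3<p\le k$, and write $z$ for the last $p-3$ coordinates. Let $\nu(f)$ be the tensor-product midpoint rule, with $m_1$ nodes per coordinate, applied to $z\mapsto\nu_3(f(\cdot,z))$. A function $f_2$ extended to be constant in $z$ gives (U2).

For (U1), recall that the univariate midpoint rule has an error kernel of order one bounded by $1/m_1$. Expanding the tensor product gives
\[
\Big|\nu(f)-\int\nu_3(f(\cdot,z))\,dz\Big|
\le\frac1{m_1}\sum_{\emptyset\ne J\subset\{4,\ldots,p\}}\int\left|\nu_3(\partial_Jf(\cdot,z))\right|dz,
\]
where $\partial_J=\prod_{j\in J}\partial_j$. The functional $\nu_3$ annihilates polynomials of degree less than $k$, and its coefficients are bounded over all instances. Since $k-|J|\ge3$, the embedding $W^{3,1}([0,1]^3)\subset C([0,1]^3)$ and the Poincar\'e inequality give
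\[
|\nu_3(g)|\le C\sum_{|s|=k-|J|}\|\D^sg\|_1 .
\]
So the quadrature error is at most $C/m_1$ times the part of $\TV_k(f)$ that involves $z$-derivatives. By Step 3, the integral $\int\nu_3(f(\cdot,z))\,dz$ is at most the remaining part. Any fixed $m_1\ge C$ gives (U1). \qed

\subsection{Approximation Error on the Mesh (Lemma~\ref{lem:mesh})}

We first show that we can pass in either direction between functions and mesh values. In each direction the penalty does not increase, and $\sup_{\bx}|f(\bx)-\Omega_{\bx}(f_D)|$ is at most $C/m$ times the penalty we start from.

The interpolator is bounded, uses mesh points within $C/m$ of $\bx$, and reproduces polynomials of total degree less than $k$. Both penalties vanish on these polynomials. So in either direction we may subtract such a polynomial first and add it back afterward. Since $k\ge p+1$, the Sobolev and Poincar\'e inequalities show that each $f\in W^{k,1}$ has such a polynomial $\pi$ with
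\begin{equation}\label{eq:sob}
\|f-\pi\|_{C^1}\le C\,\TV_k(f).
\end{equation}
Let $N_j$ be the cardinal B-spline supported on $[0,j]$.

\emph{From $f$ to the mesh.} We may assume $\|f\|_{C^1}\le C\,\TV_k(f)$. For $i\in\{0,\ldots,m\}^p$, let $(f_D)_i$ be the mean of $f$ over $(i+[0,1]^p)/(m+1)$. The error bound follows from the Lipschitz bound. Also
\[
(\Delta^rf_D)_i=(m+1)^{p-k}\int\D^rf(\bx)\prod_jN_{r_j+1}\left((m+1)x_j-i_j\right)d\bx .
\]
The B-splines sum to at most one, so $P_D(f_D)\le\TV_k(f)$.

\emph{From the mesh to $f$.} Let $m'=m+1-k$, and on the unit cube put
\[
f(\bx)=\sum_i(f_D)_i\prod_jN_{k+1}(m'x_j+k-i_j).
\]
Differentiating a spline differences its coefficients. Hence $\|\D^rf\|_1\le(m')^{k-p}\|\Delta^rf_D\|_1$, and $\TV_k(f)\le P_D(f_D)$. The map $f_D\mapsto f$ is injective, so it is a bijection on polynomials of degree less than $k$. After subtracting a polynomial from $f_D$, we may therefore assume by~\eqref{eq:sob} that $\|f\|_{C^1}\le CP_D(f_D)$.

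By local linear independence, each B-spline coefficient is at most $C$ times the supremum of the spline on any one cell of its support. Applying this to $f-f(\bx)$ gives $|(f_D)_i-f(\bx)|\le CP_D(f_D)/m$ at the mesh points used by $\Omega_{\bx}$. This is the error bound. Smooth functions are dense in $W^{k,1}$, so $P_X$ of the fitted values of $f$ is at most $\TV_k(f)$.

We now compare the two problems. Any candidate no worse than zero has residual norm at most $\|y\|_n$ and penalty at most $\|y\|_n^2$. Transferring it changes the fitted values by at most $\delta=C\|y\|_n^2/m$. It raises the objective by at most $\Gamma_m=2\|y\|_n\delta+\delta^2$.

Hence $\min L_D\le\inf L+\Gamma_m$. The function $f$ obtained from the mesh minimizer then has $L(f)\le\inf L+2\Gamma_m$. Strong convexity in the fitted values gives $\|f-\hat\theta\|_n^2\le2\Gamma_m$. So $\|\tilde\theta-\hat\theta\|_n^2\le4\Gamma_m+2\delta^2$, as claimed. \qed

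\end{document}
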